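\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\nxt}{\operatorname{next}}

\title{Convergence of Opinion Diffusion is PSPACE-complete\\ at Treewidth Two with One Feedback Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronous opinion diffusion, the agents of a directed network repeatedly adopt the majority opinion of their influencers. Chistikov, Lisowski, Paterson and Turrini proved that it is PSPACE-complete to decide whether this process converges from a given labelling, and whether it converges from every labelling. We show that both problems remain PSPACE-complete on strongly connected networks that have treewidth two, in-degree at most three, out-degree at most two and total degree at most four, and that become acyclic when one edge is deleted. If any one of these five bounds is lowered while the others are kept, convergent runs stabilise in polynomial time. Under the same treewidth and degree bounds, but allowing many components with one feedback edge each, it is PSPACE-hard even to tell whether all labellings converge or almost none does.
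\end{abstract}

\section{Introduction}

Threshold models describe how opinions spread when each individual follows a sufficient share of those who influence them \cite{Gra}. In the simplest version there are two opinions, everybody updates at once, and the threshold is one half. Even this process may oscillate forever, so one would like to know in advance whether it settles.

Chistikov, Lisowski, Paterson and Turrini \cite{CLPT} showed that this question is PSPACE-complete on directed networks, both for a given initial labelling and for all labellings together. They also observed that acyclic networks always converge. Their hard networks are far from this easy case. They contain a wide circuit whose outputs are all fed back to its inputs, and an alarm that influences every gate. Their in-degree is bounded, but no bound is obtained on the out-degree, the treewidth or the amount of feedback. This leaves room for efficient algorithms on networks that are almost trees or almost acyclic, or for typical initial opinions. We rule out such algorithms under standard complexity assumptions.

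\paragraph{Our contribution.}
Call a network \emph{slim} if it has treewidth at most $2$, in-degree at most $3$, out-degree at most $2$ and total degree at most $4$. Slim networks are planar. We prove the following.
\begin{enumerate}
\item Both convergence problems are PSPACE-complete on slim, strongly connected networks in which one edge lies on every directed cycle (Theorems~\ref{th:conv} and~\ref{th:guar}).
\item In this statement none of the five numerical bounds can be lowered, unless $\mathrm{NP}=\mathrm{PSPACE}$ (Propositions~\ref{p:forest} and~\ref{p:degree}).
\item For every fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish slim $\nu$-node networks that converge from every labelling from those that converge from at most a $2^{-\nu^{1-\varepsilon}}$ fraction of labellings (Theorem~\ref{th:gap}). These networks are disconnected and have one feedback edge per component.
\end{enumerate}
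The whole computation passes through one edge, one bit at a time. The main difficulty is to make every meaningless bit stream die out. The network has no constants and no clock, and it reacts to its own output only after a long delay, which by itself favours oscillation. We construct a monotone rule that is symmetric in the two opinions and extinguishes all such oscillations despite the delay.

\paragraph{Related literature.}
\begin{description}
\item[Convergence of majority dynamics] On undirected networks the process reaches period at most two in polynomial time \cite{GO,GFP}. Christoff and Grossi \cite{CG} study conditions for stabilisation on directed networks, and \cite{CLPT} gives the complexity of testing it.
\item[Structural restrictions] The closest results concern systems whose nodes may use other Boolean functions. Reachability in such systems is PSPACE-complete for bounded treewidth and degree \cite{Bar}. Hardness on acyclic and nearly acyclic networks goes back to Rosenkrantz et al.\ \cite{RMRS}. Eiben et al.\ \cite{EGHK} prove that convergence from a given labelling is PSPACE-complete at treewidth $2$ and in-degree $3$, using a counter built from non-monotone functions. For convergence from every labelling at bounded treewidth they record coNP-hardness. We obtain PSPACE-completeness of both problems at their bounds, with majority as the only local function.
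\item[Planar networks] Predicting majority dynamics is P-complete on undirected planar graphs \cite{GM} and even on the square grid \cite{MR}. The latter result uses timing to let signals cross. We also separate signals in time.
\end{description}

\paragraph{Related computational models.}
Our networks behave as feedback shift registers whose feedback function is a formula of three-input majority gates. To obtain shallow formulas of this kind we use a result of Kozachinskiy and Podolskii \cite{KP}. Dual rail encoding, and the plan of forcing consensus when the encoding breaks, are taken from \cite{CLPT}, although our mechanism is different. Answering $1$ on inputs with too many ones and $0$ on inputs with too few is the idea behind slice functions \cite{Ber}. The easy cases use the energy method \cite{GO,GFP} and standard arguments about marked graphs and min-plus recurrences \cite{CHEP,BCOQ}.

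\paragraph{Paper structure.}
Section~\ref{s:prelim} defines the model. Section~\ref{s:easy} treats the classes just below our bounds. Section~\ref{s:hard} states and proves the hardness results, and Section~\ref{s:concl} lists some remaining questions.

\section{Opinion Diffusion}\label{s:prelim}

\paragraph{Social networks.}
A \emph{network} is a finite directed graph $(N,E)$ without loops or repeated edges. If $(u,v)\in E$, then $u$ is an \emph{influencer} of $v$. A node without influencers is a \emph{source}. The \emph{total degree} of a node is its in-degree plus its out-degree. Cycles are directed, whereas treewidth refers to the underlying simple undirected graph. We use three standard facts: series-parallel graphs have treewidth at most $2$; joining two disjoint graphs by one edge preserves this bound; and graphs of treewidth at most $2$ are planar.

\begin{definition}[Slim Network, Feedback Edge]
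A network is \emph{slim} if its treewidth is at most $2$ and every node has in-degree at most $3$, out-degree at most $2$ and total degree at most $4$. A \emph{feedback edge} is an edge whose deletion leaves the network acyclic.
\end{definition}

\paragraph{Opinion diffusion protocol.}
A \emph{labelling} is a map $f\colon N\to\{0,1\}$.

\begin{definition}[Synchronous Update]
A labelling $f=f_0$ generates labellings $f_1,f_2,\dots$ as follows. Node $v$ \emph{flips} at step $t$, meaning $f_{t+1}(v)\ne f_t(v)$, exactly when more than half of its influencers $u$ have $f_t(u)\neq f_t(v)$. The labelling $f_t$ is \emph{stable} if $f_{t+1}=f_t$. We say that $f$ \emph{converges} if some $f_t$ is stable, and \emph{reaches consensus} if some $f_t$ gives all nodes the same label.
\end{definition}

Thus a source never flips, a node with one influencer copies it, and a node with three influencers takes their majority. Complementing all labels commutes with the update. If the influencers of a node are constant from time $t$ on, then the node is constant from time $t+1$ on. In particular, acyclic networks are stable after $|N|$ steps \cite[Proposition~1]{CLPT}.

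\section{Graph Restrictions}\label{s:easy}

We begin with networks in which convergence, if it happens at all, happens quickly. The first case is treewidth one, and it needs no other restriction.

\begin{proposition}\label{p:forest}
If the underlying graph is a forest, every convergent labelling becomes stable within $O(|N|)$ steps.
\end{proposition}

\begin{proof}
It suffices to show that $f_{t+2}=f_t$ after $O(|N|)$ steps. Write the labels as $y_v(t)\in\{-1,1\}$, and treat the strongly connected components in topological order. Let $K$ be a component whose outside influencers repeat with period two from time $T$ on. Since the underlying graph is a forest, every edge inside $K$ has a reverse edge.

For $u,v\in K$, put $a_{uv}=2$ if $(u,v)\in E$, $a_{uv}=1$ if $u=v$, and $a_{uv}=0$ otherwise. Let $\theta_v(t)$ be twice the sum of the labels of the influencers of $v$ outside $K$. The integer $h_v(t)=\sum_{u\in K}a_{uv}y_u(t)+\theta_v(t)$ is odd, and its sign is $y_v(t+1)$. Define
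\[
Q(t)=\sum_{v\in K}\bigl(y_v(t+1)h_v(t)+y_v(t)\theta_v(t+1)\bigr).
\]
For $t\ge T$, the symmetry of $a$ and the periodicity of $\theta$ give
\[
Q(t+1)-Q(t)=\sum_{v\in K}\bigl(y_v(t+2)-y_v(t)\bigr)h_v(t+1).
\]
This is at least $2$ unless $y(t+2)=y(t)$ on $K$, and that equality persists once it holds. Also $|Q|=O(|K|+e_K)$, where $e_K$ counts the edges ending in $K$. So $K$ repeats with period two from time $T+O(|K|+e_K)$ on. Summing over the components and using $|E|<2|N|$ proves the claim.
\end{proof}

\begin{proposition}\label{p:degree}
Suppose that a network has a feedback edge, and that (a) every node on a cycle has at most two influencers, or (b) every out-degree is at most one. Then every convergent labelling becomes stable within $O(|N|^4)$ steps.
\end{proposition}

\begin{proof}
Put $\nu=|N|$ and assume there is a cycle. All cycles pass through a common node $r$ and lie in one strongly connected component $K$. The outside influencers of $K$ are constant from time $\nu$ on, and we restart the clock at that time. From then on, $K$ is stable as soon as a step passes without a flip in $K$, and the whole network is stable $\nu$ steps later.

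Call $v\in K$ \emph{anchored} if one label has a strict majority among its influencers outside $K$. Under either hypothesis, such a node has exactly one influencer in $K$. It never leaves the majority label, so it flips at most once. Every other node of $K$ flips exactly when all its influencers in $K$ disagree with it. Each of these influencers therefore flips between any two flips of that node. If some node is anchored, induction on the distance from the anchored nodes shows that each node of $K$ flips at most $\nu$ times, and we are done. Assume that no node is anchored.

For an edge $e=(u,v)$ of $K$, let $b_e(t)$ be $1$ if $f_t(u)\ne f_t(v)$, and $0$ otherwise. The number
\[
b_e(t)+[u\text{ flips at step }t]-[v\text{ flips at step }t]
\]
lies in $\{0,1,2\}$ and is congruent to $b_e(t+1)$ modulo $2$. If it equals $2$, we speak of a \emph{collision} on $e$. The brackets cancel when summed along a cycle. Hence the sum of $b_e(t)$ along a cycle never increases, and it decreases whenever there is a collision on the cycle. Each of the at most $2\nu$ edges of $K$ lies on a cycle, so there are $O(\nu^2)$ collisions in total.

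Consider a stretch of time without collisions, and restart the clock at its beginning. Let $c_v(t)$ count the flips of $v$ before time $t$. Within the stretch, $b_e(t)=b_e(0)+c_u(t)-c_v(t)$, and so
\[
c_v(t+1)=c_v(t)+\min_{e=(u,v)}b_e(t)=\min_{e=(u,v)}\bigl(c_u(t)+b_e(0)\bigr),
\]
with the minima taken over edges of $K$. Give each edge the weight $b_e(0)$. Then $c_v(t)$ equals the least weight $\mu_v(t)$ of a walk in $K$ with $t$ edges that ends at $v$.

Let $\gamma$ be a cycle of least mean weight, with length $\ell$ and weight $q$. We claim that $\mu_v(t+\ell)=\mu_v(t)+q$ for all $t\ge t_0:=\nu(\nu+2)$. A walk with $t$ edges visits $r$, and inserting $\gamma$ there proves ``$\le$''. A walk with $t+\ell$ edges splits, at its visits to $r$, into two paths and at least $\ell$ cycles. By the pigeonhole principle, some non-empty collection of these cycles has total length $j\ell$ for an integer $j$. Its weight is at least $jq$, and replacing it by $j-1$ copies of $\gamma$ proves ``$\ge$''.

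If the stretch lasts $t_0+2\ell$ steps, every node of $K$ flips $2q$ times between times $t_0$ and $t_0+2\ell$. The labelling of $K$ then repeats, which in a convergent run means that it is stable. So stability is reached within $O(\nu^2)$ stretches of length $O(\nu^2)$.
\end{proof}

Hypothesis (a) holds if all in-degrees are at most $2$. It also holds if all total degrees are at most $3$, because a node on a cycle has an outgoing edge.

\section{The Complexity of Checking Convergence}\label{s:hard}

We study the two problems of \cite{CLPT}.
\begin{quote}
\textsc{Convergence}: given a network and a labelling $f$, decide whether $f$ converges.

\textsc{Convergence guarantee}: given a network, decide whether some labelling fails to converge.
\end{quote}

\begin{theorem}\label{th:conv}
\textsc{Convergence} is PSPACE-complete on slim, strongly connected networks with a feedback edge.
\end{theorem}

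\begin{theorem}\label{th:guar}
\textsc{Convergence guarantee} is PSPACE-complete on slim, strongly connected networks with a feedback edge.
\end{theorem}

\begin{theorem}\label{th:gap}
Fix $0<\varepsilon<1$. For slim networks $(N,E)$ in which each weakly connected component has a feedback edge, it is PSPACE-hard to distinguish the following cases: every labelling converges; at most a $2^{-|N|^{1-\varepsilon}}$ fraction of the labellings converges.
\end{theorem}

Suppose that we lower one of the four bounds defining slimness in Theorems~\ref{th:conv} and~\ref{th:guar}, or require the network to be acyclic. By Sections~\ref{s:prelim} and~\ref{s:easy}, polynomially many steps of simulation then decide \textsc{Convergence}, and \textsc{Convergence guarantee} is in NP. In this sense all five bounds are tight.

Membership in PSPACE is immediate: simulate $2^{|N|}$ steps, for one labelling or for each in turn. The rest of this section concerns hardness.

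\subsection{Ingredients for the hardness proofs}

We first show that slim networks can run a large class of recurrences on a single bit stream. We then design a recurrence all of whose solutions become constant, unless they encode an endless computation.

\paragraph{Majority formulas.}
A bar denotes bitwise complement. The \emph{dual} of a Boolean function $g$ is $g^*(y)=1-g(\bar y)$, and $g$ is \emph{self-dual} if $g^*=g$. A \emph{monotone formula} is built from variables and binary $\wedge,\vee$; exchanging the two connectives gives its dual. A \emph{majority formula} is built from variables and the three-input gate $\maj$, and is always self-dual. Neither kind of formula contains constants.

The next lemma is due to Kozachinskiy and Podolskii; see \cite[Theorem~6 with $k=2$, and Section~6]{KP}. We include a proof of the constructive form that we need.

\begin{lemma}\label{l:maj}
A monotone formula of depth $d$ computing a self-dual function can be converted, in time $2^{O(d)}$, into an equivalent majority formula of depth at most $126d$.
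\end{lemma}

\begin{proof}
Say that a variable has \emph{height} $0$, and that $g=(g_{00}\wedge g_{01})\vee(g_{10}\wedge g_{11})$ has height $k$ if its four parts have height $k-1$. By duplicating subformulas, we may assume that the given formula has height $d$. A \emph{table} is a family $T=(g^{ab})_{a,b\in\{1,2\}}$ of formulas of equal height. Put
\[
X_a(T)=\{y:\ g^{ab}(y)=(g^{ba})^*(y)=1\text{ for }b=1,2\}.
\]
A formula \emph{covers} a set if it equals $1$ on that set. We show by induction that, for every table of height $k$, some majority formula of depth at most $126k$ covers $X_1(T)\cup X_2(T)$. For $k=0$, the variable $g^{12}$ does so.

Let $k>0$. A \emph{type} is a triple $\tau=(a,i,j)$ with $a\in\{1,2\}$, $i\colon\{1,2\}\to\{0,1\}$ and $j\colon\{1,2\}\times\{0,1\}\to\{0,1\}$. There are $128$ types. Let $Y_\tau$ consist of those $y$ for which
\[
g^{ab}_{i(b),c}(y)=1\quad\text{and}\quad\bigl(g^{ba}_{c,j(b,c)}\bigr)^*(y)=1
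\qquad\text{for all }b\in\{1,2\},\ c\in\{0,1\}.
\]
Expanding the top gates of $g^{ab}$ and $(g^{ba})^*$ shows that the union of the sets $Y_\tau$ is $X_1(T)\cup X_2(T)$.

Given two types $\tau_\alpha=(a_\alpha,i_\alpha,j_\alpha)$, $\alpha=1,2$, form the table $T'$ of height $k-1$ with entries
\[
h^{\alpha\beta}=g^{a_\alpha a_\beta}_{c,\,j_\beta(a_\alpha,c)},\qquad\text{where }c=i_\alpha(a_\beta).
\]
Then $h^{\alpha\beta}$ covers $Y_{\tau_\alpha}$ and its dual covers $Y_{\tau_\beta}$. Hence $Y_{\tau_\alpha}\subseteq X_\alpha(T')$. By induction, any two of the sets $Y_\tau$ can be covered together in depth $126(k-1)$.

To cover $r\ge3$ of these sets, choose three of them. For each chosen set take a formula covering the other $r-1$ sets, and join the three formulas by $\maj$. Every set is covered by at least two of them. All $128$ sets are thus covered in depth $126(k-1)+126$. The recursion only manipulates formulas and takes time $2^{O(k)}$.

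Finally, let all four entries be the given formula $g=g^*$. Then $X_1(T)=g^{-1}(1)$, so we obtain a majority formula $M\ge g$. Taking duals gives $M\le g$.
\end{proof}

\paragraph{Filters and rings.}
Let $M$ be a majority formula of depth $d\ge1$ in variables $y_j$, where $3d+1\le j\le w$. We call $j$ the \emph{lag} of $y_j$. The \emph{filter} of $M$ is an acyclic network with an \emph{entry} and an \emph{exit}, built recursively.
\begin{itemize}
\item An occurrence of a variable becomes a directed path from its entry to its exit.
\item A subformula $\maj(M_1,M_2,M_3)$ gets three new nodes $a,a',r$ (Figure~\ref{fig:gate}). Its entry $a$ influences $a'$ and the entry of $M_1$. The node $a'$ influences the entries of $M_2$ and $M_3$. The exits of $M_1,M_2,M_3$ influence its exit $r$.
\end{itemize}
Each occurrence of a variable $y_j$ determines one path from the entry of $M$ to its exit, and this path contains at most $3d$ nodes belonging to gates. We choose the length of the part belonging to the variable so that the whole path has exactly $j$ nodes. The \emph{ring} of $M$ is the filter together with an edge from its exit to its entry.

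\begin{figure}[ht]
\centering
\begin{tikzpicture}[thick,
 ag/.style={circle,draw,fill=lightgray,minimum size=7mm,inner sep=0pt},
 sub/.style={draw,dashed,minimum width=2cm}]
\node[ag] (a) at (0,0.8) {$a$};
\node[ag] (b) at (1,-0.4) {$a'$};
\node[sub] (m1) at (3.4,0.8) {$M_1$};
\node[sub] (m2) at (3.4,0) {$M_2$};
\node[sub] (m3) at (3.4,-0.8) {$M_3$};
\node[ag] (r) at (5.8,0) {$r$};
\draw[->] (a) -- (b);
\draw[->] (a) -- (m1.west);
\draw[->] (b) -- (m2.west);
\draw[->] (b) -- (m3.west);
\draw[->] (m1.east) -- (r);
\draw[->] (m2.east) -- (r);
\draw[->] (m3.east) -- (r);
\draw[->,dotted] (r) -- (5.8,1.6) -- (0,1.6) -- (a);
\end{tikzpicture}
\caption{The filter of $\maj(M_1,M_2,M_3)$. The dotted edge, added only at the top level, closes the ring.}
\label{fig:gate}
\end{figure}

Suppose that the entry of the filter is given one influencer, with labels $z(0),z(1),\dots$. Every node then copies one influencer or takes the majority of three. Following the paths backwards from the exit shows that, whatever the initial labelling,
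\begin{equation}\label{eq:filter}
f_t(\text{exit})=M\bigl((z(t-j))_j\bigr)\qquad\text{for all }t\ge w.
\end{equation}
A \emph{solution} of $M$ is a sequence $(x(t))_{t\ge -w}$ with $x(t)=M\bigl((x(t-j))_j\bigr)$ for all $t\ge0$. It is determined by its \emph{seed} $x(-w)\cdots x(-1)$, which is arbitrary.

\begin{lemma}\label{l:ring}
The ring of $M$ is slim, is strongly connected and has a feedback edge. Let $r$ be its exit.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If all solutions of $M$ are eventually constant, every labelling of the ring reaches consensus.
\item From the seed of a solution $x$, one can compute in polynomial time a labelling with $f_t(r)=x(t)$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction, the filter is series-parallel with its entry and exit as terminals. The closing edge is one more parallel part, and it is a feedback edge. Exits of gates have in-degree $3$ and out-degree $1$. All other nodes have in-degree $1$ and out-degree at most $2$. Every node lies on a path from the entry to the exit, which gives strong connectivity.

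(a) By \eqref{eq:filter}, $x(t)=f_{t+w}(r)$ is a solution. Once $r$ is constant, its label spreads through the acyclic filter to every node.

(b) Run the filter from any labelling with input $z(t)=x(t-w)$. By \eqref{eq:filter}, the exit carries $z(t)$ at every time $t\ge w$. From time $w$ on, the filter therefore evolves exactly as the ring does. Take its labelling at time $w$.
\end{proof}

\paragraph{Turing machines.}
Fix a PSPACE-complete language $A$. We use the standard device of a clock that restarts an accepting computation.

\begin{lemma}\label{l:machine}
From an input word one can compute, in polynomial time, a number $n$, a state $s^0\in\{0,1\}^n$, and Boolean formulas of depth $O(\log n)$ defining a map $\Phi\colon\{0,1\}^n\to\{0,1\}^n$ and a set of \emph{halting} states, such that:
\begin{itemize}
\item if the input is in $A$, no state $\Phi^k(s^0)$ is halting;
\item otherwise, for every state $s$, some $\Phi^k(s)$ is halting.
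\end{itemize}
\end{lemma}

\begin{proof}
Take a deterministic one-tape machine deciding $A$ in polynomial space. Let it stop on the first cell, and let stopped configurations be their own successors. Encode configurations by $b$ bits, using a constant number per cell and recording the control state in the scanned cell. Each bit of the successor, and the test for acceptance, then depends on a constant number of bits. Extend these local rules arbitrarily to all $b$-bit strings.

A state consists of such a string and a $b$-bit counter. The state $s^0$ is the initial configuration with counter $0$. While the counter is below $2^b-1$, the map $\Phi$ performs a step and increments the counter. When the counter equals $2^b-1$, the map returns $s^0$, and the state is halting unless the acceptance test succeeds. All this has formulas of logarithmic depth. Every orbit visits $s^0$, and the computation from $s^0$ stops within $2^b-1$ steps. Both claims follow.
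\end{proof}

By adding idle bits to the state, we assume that
\[
p:=2n+6\quad\text{is a power of two}
\]
and exceeds a sufficiently large constant depending only on $A$. Put
\[
m=6p,\qquad W=13p^2,\qquad w=W+m-1.
\]

\paragraph{Frames and dual rail encoding.}
A state $s$ is written as a \emph{frame} of length $p$, consisting of a \emph{marker} and $n$ \emph{pairs}:
\[
\code(s)=000111\ s_1\bar s_1\ \cdots\ s_n\bar s_n.
\]
A two-way infinite concatenation of frames, with arbitrary states, is a \emph{positive stream}. Its complement is a \emph{negative stream}. A word is \emph{legal} if it occurs in a stream. The \emph{format} of an occurrence consists of the sign of the stream and the position of the first letter within its frame. There are $2p$ formats. Words of equal length are ordered letter by letter.

\begin{lemma}\label{l:frames}
\begin{enumerate}[label=\textup{(\alph*)}]
\item A legal word has no five equal consecutive letters. If its length is at least $p+5$, its format is unique.
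\item If $v\le y\le v'$, where $v$ and $v'$ are legal words of length $m$, then $y$ is legal and all three words have the same format.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In a positive stream, a maximal run of three or more equal letters consists of half a marker and at most one further letter. Since $n\geq 2$, such runs belonging to different markers are not adjacent. So $000111$ occurs only as a marker, and $111000$ does not occur. In negative streams the two words exchange roles. A word of length $p+5$ contains a whole marker, which determines the format.

(b) A legal word of length $m$ meets each frame position six times. Its marker letters are therefore balanced. Its other letters form complete pairs, except possibly the first and the last. So it has between $m/2-1$ and $m/2+1$ ones. It follows that $v$ and $v'$ differ in at most two places. They agree on at least $(m-2)/3\ge p+5$ consecutive places, so they have the same format by (a). Hence they agree on all marker letters. They also agree on all complete pairs, because $01$ and $10$ are incomparable. The word $y$ agrees with them in these places, and the letters of incomplete pairs are unconstrained.
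\end{proof}

For a format $\sigma$ and a word $y$ of length $m$, let $D_\sigma(y)$ say that $y\ge v$ for some legal $v$ of format $\sigma$. Equivalently, $y$ has a $1$ wherever the markers of $\sigma$ require one, and at least one $1$ in each complete pair. So $D_\sigma$ has a monotone formula of depth $O(\log p)$.

Call $y$ \emph{light} if no legal word lies below it, and \emph{heavy} if no legal word lies above it. Complementation exchanges the two notions, and a word may be both light and heavy. By Lemma~\ref{l:frames}, a word that is neither is legal, and a word containing $11111$ is heavy.

\paragraph{Construction of the recurrence.}
The \emph{block} ending at time $e$ is $B_e=x(e-m+1)\cdots x(e)$. It is \emph{visible} at time $t$ if $t-W\le e\le t-p$. We define $x(t)$ from four monotone functions $L,U,G,H$ of the letters $x(t-j)$, $p\le j\le w$.

\emph{The tests.} Let $L$ say that no visible block is light, and let $U$ say that some visible block is heavy. Thus $L=\bigwedge_e\bigvee_\sigma D_\sigma(B_e)$, with $e$ ranging over the visible blocks, and $U=L^*$.

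\emph{The simulation rule.} Put $\nxt(s)=\code(\Phi(s))$ if $s$ is not halting, and $\nxt(s)=0^p$ otherwise. Suppose that $B_{t-p}$ is legal with format $\sigma$. The format divides the time axis into frames; let $t$ be the $i$th position of its frame. The frame two places earlier lies inside $B_{t-p}$ and spells $\code(s)$ for some state $s$, complemented if the sign is negative. The \emph{prescribed letter} is the $i$th letter of $\nxt(s)$, again complemented if the sign is negative.

For fixed $\sigma$, the prescribed letter has a formula of depth $O(\log p)$ in the bits of $s$. Push the negations to the leaves, express constants as $s_1\wedge\bar s_1$ or $s_1\vee\bar s_1$, and read each literal from the position of the block that carries it. This gives a monotone formula $G_\sigma$. Put
\[
G=\bigvee_\sigma\bigl(D_\sigma(B_{t-p})\wedge G_\sigma(B_{t-p})\bigr).
\]
By Lemma~\ref{l:frames}(b), a legal block satisfies $D_\sigma$ only for its own format, so $G$ gives the prescribed letter. Complementing a legal block complements this letter. Hence $G^*=G$ whenever $B_{t-p}$ is legal.

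\emph{The damping rule.} List the integer intervals $(e-\ell,e]$ for which
\[
\ell=p\ \text{ and }\ t-3p\le e\le t-p,
\qquad\text{or}\qquad
1\le\ell<p\ \text{ and }\ t-3p\le e\le t-p-1.
\]
Order them by decreasing length $\ell$, and then by decreasing end $e$. Let $H$ be the value of $x$ on the first listed interval on which $x$ is constant. There is such an interval, since the list contains singletons. Informally, the longest run wins, and the most recent one breaks ties. The function $H$ is self-dual, and it has the monotone formula
\[
H=\bigvee_I\Bigl(\bigwedge_{i\in I}x(i)\ \wedge\bigwedge_{I'\text{ before }I}\ \bigvee_{i\in I'}x(i)\Bigr).
\]

The recurrence is $x(t)=F$, where
\[
F=(L\wedge U)\ \vee\ \bigl(L\wedge\maj(G,G^*,H)\bigr)\ \vee\ (U\wedge H).
\]
Its value is as follows.
\begin{equation}\label{eq:table}
\begin{array}{l|cc}
&\text{no heavy block visible}&\text{a heavy block visible}\\\hline
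\text{no light block visible}&G&1\\
\text{a light block visible}&0&H
\end{array}
\end{equation}
In the upper left case all visible blocks are legal, so $G=G^*$. Complementing the input exchanges the cases with values $0$ and $1$. It preserves each of the other two cases and complements its value. Thus $F$ is self-dual.

All the large conjunctions and disjunctions above have polynomially many terms, so $F$ has a monotone formula of depth $O(\log p)$. Lemma~\ref{l:maj} converts it in polynomial time into a majority formula of depth $d=O(\log p)$, which we also call $F$. Since $p$ is large, $3d+2\le p$. In particular, the ring of $F$ is defined and has polynomial size.

\paragraph{Extinction of illegal streams.}
In the next three lemmas $x$ is an arbitrary solution of $F$, and $\rho(e)$ is the length of the longest interval ending at $e$ on which $x$ is constant.

\begin{lemma}\label{l:absorb}
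If $\rho(e)\ge p$ for some $e\ge0$, then $x$ is eventually constant.
\end{lemma}

\begin{proof}
By self-duality, assume $x(e)=1$. Suppose that $x(t)=0$ for some $t\ge e+p$, and take the least such $t$. Every interval of length $p$ ending in $[e,t-p]$ contains $e$ or a point of $[e+p,t)$. So none of these intervals is all zeros.

Put $e'=e$ if $t\le e+3p$, and $e'=t-p$ otherwise. In both cases $e'\in[e,t-p]$, the interval $(e'-p,e']$ is all ones, and it is listed at time $t$. No interval listed before it is all zeros, so $H=1$. Moreover, $B_{e'}$ is heavy and visible. By \eqref{eq:table}, $x(t)=1$, a contradiction.
\end{proof}

The next lemma shows that the damping rule cannot sustain an oscillation. This is where we need $p$ to be a power of two.

\begin{lemma}\label{l:damp}
If $x(t)=H$ at all times $t$ in an interval $J\subseteq[0,\infty)$ with $|J|\ge6p^2+1$, then $\rho(e)\ge p$ for some $e\in J$.
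\end{lemma}

\begin{proof}
Suppose that $\rho<p$ on $J$. Start in the middle of $J$ and, as long as possible, move to a time at distance at most $3p$ where $\rho$ is larger. There are at most $p-2$ moves. We stop at a time $e$ such that $[e-3p,e+3p]\subseteq J$ and $\rho\le\ell:=\rho(e)<p$ on this interval.

Call $e'\in[e,e+3p]$ a \emph{peak} if $\rho(e')=\ell$. Right after a peak $e'<e+3p$ the value of $x$ changes, since otherwise $\rho$ would exceed $\ell$. So distinct peaks are at least $\ell$ apart, and peaks exactly $\ell$ apart carry opposite values.

Let $e+p+1\le t\le e+3p$. All intervals listed at time $t$ end in $[e-3p,e+3p]$, so none longer than $\ell$ is constant. The interval $(e-\ell,e]$ is listed and constant. Therefore
\begin{equation}\label{eq:peak}
x(t)\text{ equals the value of $x$ at the last peak not later than }t-p-1.
\end{equation}

If $e'\le e+p$ is a peak, then so is $e'+\ell$. Otherwise, by \eqref{eq:peak}, $x$ would be constant on the $\ell+1$ times from $e'+p+1$ to $e'+p+\ell+1\le e+3p$. Hence the peaks in $[e,e+p+\ell]$ are exactly the times $e+i\ell$ in that interval, and $x(e+i\ell)=x(e)$ exactly when $i$ is even.

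By \eqref{eq:peak} again, $x$ equals $x(e)$ on the $\ell$ times from $e+p+1$ to $e+p+\ell$. So $e+p+\ell$ is a peak with value $x(e)$, and $p+\ell=i\ell$ for an even $i$. Thus $p$ is an odd multiple of $\ell$. As $p$ is a power of two, $\ell=p$, a contradiction.
\end{proof}

\begin{lemma}\label{l:illegal}
If some block $B_e$ with $e\ge0$ is not legal, then $x$ is eventually constant.
\end{lemma}

\begin{proof}
The block is light or heavy, and by self-duality we assume it is heavy. It is visible throughout $J=[e+p,e+W]$. Every block is visible during a translate of $J$, which meets $J$ in a possibly empty prefix or suffix. So the times in $J$ at which no light block is visible form an interval $J_0$, possibly empty.

By \eqref{eq:table}, $x(t)=1$ on $J_0$ and $x(t)=H$ on $J\setminus J_0$. If $|J_0|\ge p$, apply Lemma~\ref{l:absorb}. Otherwise $J\setminus J_0$ contains an interval with at least $(W-2p+2)/2\ge6p^2+1$ elements, and Lemmas~\ref{l:damp} and~\ref{l:absorb} apply.
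\end{proof}

Let $u^0$ consist of the last $w$ letters of $\cdots\code(s^0)\code(s^0)$.

\begin{lemma}\label{l:correct}
If the input is in $A$, the solution of $F$ with seed $u^0$ is not eventually constant. Otherwise every solution of $F$ is eventually constant.
\end{lemma}

\begin{proof}
Let the input be in $A$. By induction on time, all visible blocks are legal, $x(t)$ is the prescribed letter, and the seed is continued by
\[
\code(\Phi(s^0))\ \code(\Phi(s^0))\ \code(\Phi^2(s^0))\ \code(\Phi^2(s^0))\ \cdots.
\]
No halting state appears, so this goes on forever.

Conversely, let $x$ be a solution that is not eventually constant. By Lemma~\ref{l:illegal}, all blocks $B_e$ with $e\ge0$ are legal. Consecutive blocks share $m-1\ge p+5$ letters, so they have the same sign and the same frame boundaries. Hence, up to complementation, a tail of $x$ has the form $\code(s^{(1)})\code(s^{(2)})\cdots$. For $t\ge W$, the letter $x(t)$ is the prescribed one. Thus $\code(s^{(k+2)})=\nxt(s^{(k)})$ for all large $k$. Since $0^p$ is not a frame, these states $s^{(k)}$ are not halting, and $s^{(k+2)}=\Phi(s^{(k)})$. Some orbit of $\Phi$ therefore avoids the halting states. By Lemma~\ref{l:machine}, the input is in $A$.
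\end{proof}

\paragraph{Writing the seed from a random labelling.}
A specified labelling is drawn with exponentially small probability. For Theorem~\ref{th:gap} we need a gadget that writes a seed with inverse polynomial probability.

\begin{lemma}\label{l:gen}
Let $P$ be sufficiently large, let $u\in\{0,1\}^P$ contain both letters, and let $b\in\{0,1\}$. One can construct in polynomial time a slim acyclic network with a node $o$ of out-degree $0$ and the following property. With probability at least $\frac12(12P)^{-4}$ over a uniformly random labelling,
\[
f_{4P+j}(o)=u_j\quad(1\le j\le P),\qquad f_{4P+j}(o)=b\quad(j>P).
\]
\end{lemma}

\begin{proof}
Complementing all labels turns a gadget for $(\bar u,0)$ into one for $(u,1)$, so let $b=0$. Choose $k$ with $6P\le2^k<12P$; then $k<P$.

For $\tau\in\{2P,3P\}$, we build a tree called a \emph{switch}. Take $k$ directed paths, each starting at its own source, and let $g_1$ be the last node of the first path. For $2\le i\le k$, add a node $g_i$ influenced by $g_{i-1}$, by the last node of the $i$th path and by a new source $c_i$. Choose the path lengths so that each path starts at distance $\tau$ from $g_k$.

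With probability $2^{-(2k-1)}$, all path sources have label $1$ and all $c_i$ have label $0$. Condition on this event. Each $g_i$ with $i\ge2$ then acts as an \textsc{and} gate. For $t\ge k$, the label $f_t(g_k)$ is the conjunction of the initial labels of the $k$ path nodes at distance $\min(t,\tau)$ from $g_k$. It is $1$ for $t\ge\tau$, and it is $1$ with probability $2^{-k}$ for each $k\le t<\tau$. Since $\tau2^{-k}\le\frac12$, with overall probability at least $2^{-2k}$ the switch shows $0$ on $[k,\tau)$ and $1$ afterwards. By symmetry, the complementary behaviour has the same probability.

Let a node $z$ be influenced by the outputs of the two switches and by one more source. With probability at least $2^{-4k-1}\ge\frac12(12P)^{-4}$, the first switch rises at time $2P$, the second falls at time $3P$, and the source has label $0$. For $t>k$, we then have $f_t(z)=1$ exactly when $2P<t\le3P$.

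It remains to turn this pulse into $u$. Write $z_i=f_{t-P-i}(z)$ for $0\le i<2P$, and put
\[
S=\bigvee_{j:\,u_j=1}\ \bigwedge_{i=j}^{j+P-1}z_i.
\]
Every conjunction contains $z_P$, so $S\le z_P\le S^*$. The function $\maj(S,S^*,z_0)$ is self-dual, has a monotone formula of depth $O(\log P)$, and equals $S$ when $z_0=0$. Its lags lie in $[P,3P)$, so by Lemma~\ref{l:maj} it has a filter of polynomial size. Let $z$ influence the entry of this filter, and let $o$ be its exit.

At time $t=4P+j$ with $j\ge1$, we have $z_i=1$ exactly when $j\le i<j+P$. So $z_0=0$, and $S$ equals $u_j$ for $j\le P$ and $0$ for $j>P$. Now apply \eqref{eq:filter}. The network is a tree joined by one edge to a filter. Its nodes of in-degree $3$ have out-degree at most $1$, and its other nodes have in-degree at most $1$ and out-degree at most $2$. So it is slim.
\end{proof}

\subsection{Hardness proofs}

\paragraph{Proof of Theorems~\ref{th:conv} and~\ref{th:guar}.}
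Given an input word, construct the ring of $F$. By Lemma~\ref{l:ring}, it is slim, is strongly connected and has a feedback edge. Let $f$ be the labelling that Lemma~\ref{l:ring}(b) provides for the seed $u^0$. Both are computed in polynomial time.

If the input is in $A$, then $f$ does not converge, by Lemma~\ref{l:correct}. If it is not in $A$, then every labelling reaches consensus, by Lemmas~\ref{l:correct} and~\ref{l:ring}(a). This reduces $A$ to \textsc{Convergence guarantee}, and the complement of $A$ to \textsc{Convergence}. Since PSPACE is closed under complement, both theorems follow. \qed

\medskip
All in-degrees in the ring are $1$ or $3$. Theorems~\ref{th:conv} and~\ref{th:guar} therefore hold under every convention for breaking ties.

\paragraph{Proof of Theorem~\ref{th:gap}.}
Build the filter of $F$ with every lag reduced by one, which is possible because $p-1\ge3d+1$. Add two gadgets from Lemma~\ref{l:gen}, with $P=w$, $u=u^0$ and $b=0,1$, and call their outputs $o_0$ and $o_1$. Add a node $r$ that is influenced by $o_0$, $o_1$ and the exit of the filter, and that influences the entry.

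The filter and $r$ form a series-parallel graph, and each gadget is attached to it by one edge. The degree bounds are preserved. So the resulting network $C$ is slim, and the edge leaving $r$ is a feedback edge. When $o_0$ and $o_1$ agree, $r$ copies them. When they disagree, $r$ copies the exit. In the latter case, at times $t\ge w$, the labels of $r$ obey the recurrence $F$ by \eqref{eq:filter}.

Suppose that the input is not in $A$, and take any labelling. The gadgets are acyclic and have no incoming edges, so $o_0$ and $o_1$ become constant. If their final labels agree, $r$ becomes constant. If they disagree, a tail of the labels of $r$ is a solution of $F$, and $r$ becomes constant by Lemma~\ref{l:correct}. In both cases $C$ converges.

Suppose that the input is in $A$. The gadgets are disjoint, so both behave as in Lemma~\ref{l:gen} with probability at least $\delta=\frac14(12w)^{-8}$. Then $r$ shows $u^0$ at times $4w+2,\dots,5w+1$ and obeys the recurrence afterwards. By Lemma~\ref{l:correct}, $C$ does not converge.

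Let $C$ have $\nu$ nodes, and let $(N,E)$ consist of $R=(\nu/\delta)^{\lceil1/\varepsilon\rceil}$ disjoint copies of $C$. This network has polynomial size. If the input is not in $A$, all its labellings converge. If the input is in $A$, the fraction of convergent labellings is at most
\[
(1-\delta)^R\le2^{-\delta R}\le2^{-\nu R^{1-\varepsilon}}\le2^{-|N|^{1-\varepsilon}},
\]
because $R^\varepsilon\ge\nu/\delta$ and $|N|=\nu R$. \qed

\medskip
It follows that typical labellings are hard too. Suppose that a polynomial-time algorithm answered \textsc{Convergence} correctly on two thirds of the labellings of every slim network. Running it on random labellings would distinguish the two cases of Theorem~\ref{th:gap}, giving $\mathrm{BPP}=\mathrm{PSPACE}$.

\section{Conclusions}\label{s:concl}

Acyclic networks always converge, and on forests convergence can be checked by a short simulation. Treewidth two and a single feedback edge already make both convergence problems PSPACE-complete, at the smallest degrees for which this is possible with one feedback edge unless $\mathrm{NP}=\mathrm{PSPACE}$. If many components are allowed, hardness persists for random initial opinions.

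Several questions are not settled here. Our reduction gives no constant bound on pathwidth, and its networks are not outerplanar. Its polynomial has a very large degree, mainly because of Lemma~\ref{l:maj}. We do not know whether the gap of Theorem~\ref{th:gap} can be achieved on the strongly connected networks of Theorems~\ref{th:conv} and~\ref{th:guar}. Finally, only the labelling is random in Theorem~\ref{th:gap}, so the theorem does not answer the question in \cite{CLPT} about random networks.

\begin{thebibliography}{99}

\bibitem{BCOQ} F.~Baccelli, G.~Cohen, G.~J. Olsder and J.-P. Quadrat. \emph{Synchronization and Linearity}. Wiley, 1992.

\bibitem{Bar} C.~L. Barrett, H.~B. Hunt III, M.~V. Marathe, S.~S. Ravi, D.~J. Rosenkrantz and R.~E. Stearns. Complexity of reachability problems for finite discrete dynamical systems. \emph{J. Comput. Syst. Sci.} 72, 2006.

\bibitem{Ber} S.~J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

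\bibitem{CLPT} D.~Chistikov, G.~Lisowski, M.~Paterson and P.~Turrini. Convergence of opinion diffusion is PSPACE-complete. In \emph{AAAI}, 7103--7110, 2020. arXiv:1912.09864.

\bibitem{CG} Z.~Christoff and D.~Grossi. Stability in binary opinion diffusion. In \emph{LORI}, 2017.

\bibitem{CHEP} F.~Commoner, A.~W. Holt, S.~Even and A.~Pnueli. Marked directed graphs. \emph{J. Comput. Syst. Sci.} 5, 1971.

\bibitem{EGHK} E.~Eiben, R.~Ganian, T.~Hamm and V.~Korchemna. A structural complexity analysis of synchronous dynamical systems. In \emph{AAAI}, 2023. arXiv:2312.08385.

\bibitem{GM} E.~Goles and P.~Montealegre. The complexity of the majority rule on planar graphs. \emph{Adv. Appl. Math.} 64, 2015.

\bibitem{GO} E.~Goles and J.~Olivos. Periodic behaviour of generalized threshold functions. \emph{Discrete Math.} 30, 1980.

\bibitem{GFP} E.~Goles-Chacc, F.~Fogelman-Souli\'e and D.~Pellegrin. Decreasing energy functions as a tool for studying threshold networks. \emph{Discrete Appl. Math.} 12, 1985.

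\bibitem{Gra} M.~Granovetter. Threshold models of collective behavior. \emph{Amer. J. Sociol.} 83, 1978.

\bibitem{KP} A.~Kozachinskiy and V.~Podolskii. Multiparty Karchmer--Wigderson games and threshold circuits. In \emph{CCC}, 2020. Numbering follows arXiv:2002.07444.

\bibitem{MR} P.~Montealegre and M.~R\'ios-Wilson. The two-dimensional majority rule is P-complete. arXiv:2610.04311, 2026.

\bibitem{RMRS} D.~J. Rosenkrantz, M.~V. Marathe, S.~S. Ravi and R.~E. Stearns. Synchronous dynamical systems on directed acyclic graphs: complexity and algorithms. In \emph{AAAI}, 2021.

\end{thebibliography}
\end{document}
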